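\documentclass[11pt]{article}

\title{\Large\bf The minimax regret for expconcave losses\\ in finite-dimensional Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}

\begin{document}

\maketitle
\begin{abstract}
Exponential weights achieve logarithmic regret for expconcave losses in geodesic spaces satisfying a lower curvature bound. We study what remains of this guarantee when only the dimension is controlled. On every compact Hadamard space of topological dimension $p$, we construct a forecaster whose regret against Lipschitz expconcave losses is at most $\exp(c_p(\ln n)^{1-1/(p+2)})=n^{o(1)}$. Conversely, for each $p\ge4$, we construct such a space on which every forecaster has regret at least $\exp(c'_p(\ln n)^{1-1/\lfloor p/2\rfloor})$. The minimax regret is therefore $\exp((\ln n)^{1-\Theta(1/p)})$, below every power of $n$ and above every power of $\ln n$.
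\end{abstract}

%------------------
\section{Introduction}
A basic result of online convex optimization states that, on a bounded convex subset of $\R^p$, expconcave losses can be learned with regret $O(p\ln n)$ \citep{Cov91,BluKal99,Haz07}. \citet{Par21} extended this result to geodesic spaces, using exponential weights, barycenters and the measure contraction property. This property contains two hypotheses: an upper bound $p$ on the dimension and a lower bound $\kappa$ on the Ricci curvature. For $\kappa<0$, the resulting regret bound has an additional term, linear in $\mathrm{diam}(M)\sqrt{-\kappa}$. Some control of the dimension is clearly needed. In this paper, we ask whether the lower curvature bound is needed too, or whether it only reflects the use of a volume in the algorithm.

The question matters most in Hadamard spaces, where barycenters and convexity behave best and where volumes grow fastest. They include hyperbolic spaces and positive-definite matrices, whose balls have exponentially large volume. They also include branching spaces, such as the space of phylogenetic trees \citep{bhv}, whose curvature is not bounded below at all. Regret bounds for gradient methods on manifolds usually depend on a lower curvature bound \citep[see][]{WanShi26}. This dependence has been removed by implicit updates \citep{Rou25} and for horospherically convex losses \citep{SahSha25}. For general expconcave losses, however, we know of no curvature-free bound better than the rate $\sqrt n$ of convex losses. In the other direction, curvature is known to obstruct algorithms that query local information \citep{HamMoi21,CriBou23}, and \citet{Hu23} ask for an online counterpart. These obstructions do not apply to a player who observes entire loss functions.

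We show that the answer has two sides. The topological dimension alone guarantees a regret of order $n^{o(1)}$, with no assumption on volumes or covering numbers. But from dimension $4$ on, it does not guarantee logarithmic or even polylogarithmic regret, whatever the algorithm. Our upper and lower bounds both have the form $\exp((\ln n)^{1-\Theta(1/p)})$.

For the upper bound, we run exponential weights over a finite set of forecasters rather than over the points of the space. The role of the volume is taken by a potential on convex sets, defined by a fixed point equation and controlled through the theorems of Helly and Lebesgue. For the lower bound, we repeatedly replace a segment by two sides of a square. Each replacement increases length but uses one more dimension, and the main point is a second operation that recovers the dimensions used.

Several ingredients have earlier sources. Our potential serves the purpose that the mean width and the Steiner point serve in the Euclidean problem of chasing nested convex bodies \citep{Bub20}. Indexing experts by the corrections made to a noiseless learner is an idea of \citet{Ben09}, and aggregating across scales goes back to chaining forecasters \citep{CesLug99,GaiGer15}. The polygonal lines of the lower bound are variants of L\'evy's C curve and are related to self-contracted curves, studied in Hadamard spaces by \citet{Oht17}.

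Section \ref{sec:prelim} collects the background. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Three standard lemmas are proved in the Appendix.

%------------------
\section{Preliminaries}
\label{sec:prelim}
\subsection{Online optimization}
Let $(M,d)$ be a compact geodesic space. In round $t$, the player selects $x_t\in M$, then observes a function $\ell_t:M\to\R$ and pays $\ell_t(x_t)$. A forecaster is a rule giving $x_t$ as a function of $\ell_1,\dots,\ell_{t-1}$. Its regret is
\[R_n:=\sum_{t=1}^n\ell_t(x_t)-\min_{x\in M}\sum_{t=1}^n\ell_t(x).\]
For a set $I$ of rounds we write $\ell_I:=\sum_{t\in I}\ell_t$. A function $f$ is convex if it is convex along every constant-speed geodesic. It is $\beta$-expconcave if $e^{-\beta f}$ is concave, which implies that $f$ is convex. Throughout, a \emph{convex set} is a nonempty closed set containing the geodesics between its points.

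\subsection{Hadamard spaces}
A Hadamard space is a complete geodesic space with curvature at most $0$ in the global sense of Alexandrov, i.e., a complete $\mathrm{CAT}(0)$ space. We use the following facts freely. See \citet[Chapters II.1, II.2 and II.11]{BriHaf99} and, for the third one, \citet[Section 6]{Stu03}.
\begin{enumerate}[label=\rm{(\arabic*)}]
\item Geodesics are unique and $d$ is convex on $M\times M$. A local minimizer of a convex function on a convex set is a global one.
\item If $B$ is a convex set, then $d(.,B)$ is convex and each $x$ has a unique nearest point $\pi_Bx\in B$. We have $d(\pi_Bx,y)\le d(x,y)$ for $y\in B$, and $\pi_B$ is constant on the geodesic from $x$ to $\pi_Bx$.
\item A finitely supported probability measure has a unique barycenter. It belongs to every convex set containing the support and satisfies Jensen's inequality for continuous convex functions. The barycenter of $k$ equally weighted points satisfies $d(\mathrm{bar}(x_1,\dots,x_k),\mathrm{bar}(y_1,\dots,y_k))\le\max_id(x_i,y_i)$.
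\item Products and convex subsets of Hadamard spaces are Hadamard spaces. So is the space obtained by gluing two Hadamard spaces $X_1,X_2$ along a common convex set $A$ (Reshetnyak's theorem). Both $X_i$ are convex in it, and $d(x_1,x_2)=\inf_{a\in A}d(x_1,a)+d(a,x_2)$ for $x_i\in X_i$.
\end{enumerate}
For two sets, $d(A,B)$ denotes the infimum of the distances between their points.

\subsection{Dimension}
We write $\dim M\le p$ if every open cover of $M$ has an open refinement covering no point more than $p+1$ times. This is the usual dimension for manifolds and polyhedra. The bound passes to closed subsets and to countable unions of closed subsets \citep{Eng78}. In the next three lemmas, $M$ is a compact Hadamard space with $\dim M\le p$.

\begin{lem}[Helly's theorem; \citealp{Iva14}, Theorem 1.1]
\label{lem:helly}
If finitely many convex subsets of $M$ have empty intersection, then at most $p+1$ of them already do.
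\end{lem}

By compactness, the same holds for infinite families. The next two statements are versions of Lebesgue's covering theorem and of the Minkowski--Radon theorem.

\begin{lem}
\label{lem:cube}
For every continuous $\Gamma:[0,1]^{p+1}\to M$, there exist an index $l$ and points $s,s'$ such that $s_l=0$, $s'_l=1$ and $\Gamma(s)=\Gamma(s')$.
\end{lem}

\begin{lem}
\label{lem:center}
Every convex set $K\subset M$ contains a point $z$, called a center of $K$, such that $(p+1)g(z)\le\min_Kg$ for every continuous convex function $g$ with $g\le0$ on $K$.
\end{lem}

\subsection{Aggregation of forecasters}
Let $\mathcal E$ be a finite set of forecasters in a compact Hadamard space, with predictions $x^e_t$. Their exponentially weighted barycentric (\textsc{ewb}) aggregate with parameter $\lambda$ plays the barycenter of the points $x^e_t$, with weights proportional to $\exp(-\lambda\sum_{s<t}\ell_s(x^e_s))$ \citep{Par20,Par21}. The classical bounds \citep{CesLug06} remain valid.

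\begin{lem}
\label{lem:agg}
The \textsc{ewb} aggregate satisfies the following, for all $T\ge1$ and $e\in\mathcal E$.
\begin{enumerate}[label=\rm{(\arabic*)}]
\item If the losses are continuous and $\beta$-expconcave, and $\lambda=\beta$, then
\[\sum_{t\le T}\ell_t(x_t)\le\sum_{t\le T}\ell_t(x^e_t)+\frac{\ln|\mathcal E|}{\beta}.\]
\item If the losses are convex, nonnegative and $1$-Lipschitz, the diameter is at most $D$, and $\lambda=\e/D$, then
\[\sum_{t\le T}\ell_t(x_t)\le(1+\e)\Big(\sum_{t\le T}\ell_t(x^e_t)+\frac{D\ln|\mathcal E|}{\e}\Big).\]
\end{enumerate}
\end{lem}

%------------------
\section{Results}
\label{sec:results}
We fix an integer $p\ge1$ and make only two assumptions on the decision space.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} \textbf{Non-positive curvature}\\
$M$ is a compact Hadamard space of diameter at most $D$.
\item\label{A2} \textbf{Finite dimension}\\
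$\dim M\le p$.
\end{enumerate}
We denote by $c_p,c'_p$ positive constants that depend only on $p$ and may change from line to line. The horizon is $n\ge3$, and we set
\[S:=\exp\big((\ln n)^{1-\frac1{p+2}}\big)\in[e,n].\]

\subsection{Regret bounds}
\begin{thm}
\label{thm:upper}
Assume \ref{A1} and \ref{A2}, and let $\beta,L>0$. There is a forecaster such that, for every sequence of $\beta$-expconcave and $L$-Lipschitz losses,
\[R_n\le\Big(LD+\frac1\beta\Big)\exp\big(c_p(\ln n)^{1-\frac1{p+2}}\big).\]
\end{thm}

The forecaster depends on $n$, which the doubling trick avoids at the price of a larger $c_p$. The next result shows that the unusual form of this bound cannot be avoided.

\begin{thm}
\label{thm:lower}
For every $p\ge4$, there is a space $M$ satisfying \ref{A1} with $D=1$ and \ref{A2}, with the following property. For all $n$ large enough, there is a random sequence of $1$-expconcave and $1$-Lipschitz losses, nonnegative and with a common zero, against which every forecaster, deterministic or randomized, satisfies
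\[\mathbb E[R_n]\ge\exp\big(c'_p(\ln n)^{1-\frac1{\lfloor p/2\rfloor}}\big).\]
\end{thm}

In particular, the measure contraction property in the logarithmic bound of \citet{Par21} cannot be replaced by a bound on the dimension, even if one changes the algorithm and restricts to Lipschitz losses. Let $\mathcal R_n(p)$ denote the supremum of the minimax regret over all spaces satisfying \ref{A1} and \ref{A2}, with $D=L=\beta=1$.

\begin{cor}
For every $p\ge4$, as $n\to\infty$,
\[1-\frac1{\lfloor p/2\rfloor}-o(1)\le\frac{\ln\ln\mathcal R_n(p)}{\ln\ln n}\le1-\frac1{p+2}+o(1).\]
\end{cor}

\begin{rem}
\normalfont
We do not determine the exact exponent, nor whether polylogarithmic regret is possible for $p\le3$. The spaces in Theorem \ref{thm:lower} are glued from Euclidean pieces and are not manifolds. Unlike the bound of \citet{Par21}, Theorem \ref{thm:upper} needs the losses to be Lipschitz. We make no claim of computational efficiency.
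\end{rem}

\subsection{Convex losses}
Theorem \ref{thm:upper} is obtained in three steps, none of which involves expconcavity. The first one provides the substitute for a volume.

\begin{pro}
\label{pro:potential}
Assume \ref{A1} and \ref{A2}. Let $\rho\in(0,1/2]$ and $Q:=\exp(c_p(\ln\frac1\rho)^{\frac p{p+1}})$. One can attach to every convex set $K\subset M$ a point $x(K)\in M$ and a number $V(K)\in[0,QD]$ such that, for all convex sets $A\subset K$,
\[d(x(K),A)\le\rho D+V(K)-V(A).\]
\end{pro}

The second step is a small-loss bound. For Euclidean bounds of this kind, see \citet{Sak26} and the references therein. By Theorem \ref{thm:lower}, the factor $S^{c_p}$ cannot be made polylogarithmic when $p\ge4$.

\begin{thm}
\label{thm:small}
Assume \ref{A1} and \ref{A2}, and let $\e\in(0,1]$. There is a forecaster such that, for all convex, nonnegative and $1$-Lipschitz losses and all $T\le n$,
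\[\sum_{t\le T}\ell_t(x_t)\le(1+\e)\min_{x\in M}\sum_{t\le T}\ell_t(x)+\frac{DS^{c_p}}\e.\]
\end{thm}

The third step removes the factor $1+\e$. It provides a replacement for a $1/n$-net of $M$, whose size is not controlled by our assumptions.

\begin{thm}
\label{thm:cover}
Assume \ref{A1} and \ref{A2}, and let $L>0$. There is a set $\mathcal E$ of forecasters with $\ln|\mathcal E|\le S^{c_p}$ such that, for every sequence of convex and $L$-Lipschitz losses, some member of $\mathcal E$ has regret $R_n\le LDS^{c_p}$.
\end{thm}

Theorem \ref{thm:upper} follows at once by applying Lemma \ref{lem:agg}(1) to this set $\mathcal E$.

\subsection{Examples}
Theorem \ref{thm:upper} applies to every compact convex subset of a $p$-dimensional Hadamard manifold, with a constant independent of the metric. For a ball of $k\times k$ positive-definite matrices with the affine-invariant metric, $p=k(k+1)/2$, and the radius enters only through the scale $LD$ of the losses. The theorem also applies to balls in the space of phylogenetic trees, and to finite $\mathrm{CAT}(0)$ cube complexes uniformly in the number of cubes.

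%------------------
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{pro:potential}}
We begin with a lemma which says that a convex set cannot be thin in $p+1$ independent directions.

\begin{lem}
\label{lem:flag}
Assume \ref{A1} and \ref{A2}. Let $K_0\supset\dots\supset K_{p+1}$ be convex sets. For $1\le l\le p+1$, let $g_l$ be a continuous convex function with $g_l\le0$ on $K_l$, let $z_l\in K_{p+1}$ and $v_l\in K_{l-1}$, and set
\[H_l:=\{x\in K_{l-1}:(p+1)g_l(x)\le g_l(v_l)\}.\]
Then, for some $l$, we have $d(K_l,H_l)\le2\max_{i<l}d(z_i,v_i)$, an empty maximum being $0$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:flag}]
Let $\gamma_i:[0,1]\to K_{i-1}$ be the geodesic from $z_i$ to $v_i$. Apply Lemma \ref{lem:cube} to $\Gamma(s):=\mathrm{bar}(\gamma_1(s_1),\dots,\gamma_{p+1}(s_{p+1}))$ to get $l$, $s$ and $s'$. Replace the first $l-1$ coordinates of $s$ and $s'$ by $0$. This moves each of $\Gamma(s)$ and $\Gamma(s')$ by at most $\max_{i<l}d(z_i,v_i)$. After this change, all the averaged points of index $i\ne l$ lie in $K_l$. The point of index $l$ is $z_l$ for $s$ and $v_l$ for $s'$. Hence $\Gamma(s)\in K_l$ and, by Jensen's inequality, $\Gamma(s')\in H_l$.
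\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:potential}]
By scaling, we take $D=1$. Let $b:=\log_2(1/\rho)$, $s:=\max(s_0,\lceil b^{1/(p+1)}\rceil)$ and $m:=3(s+1)^p$. The integer $s_0$ depends only on $p$ and is large enough to ensure that
\begin{equation}
\label{eq:s}
2^s\ge10(p+1)(4p+4)^{p+1}m.
\end{equation}
Note that $2^m\le Q$ for a suitable $c_p$.

\medskip\noindent\emph{The potential.} Define a function $W$ on the convex subsets of $M$ by
\begin{equation}
\label{eq:W}
W(K)=\frac1{2m}\min_{x\in M}\sum_{j=1}^m\psi_j(x,K),\qquad\psi_j(x,K):=\sup_{A\subset K}\{W(A)+2^{-j}d(x,A)\},
\end{equation}
where $A$ runs over convex sets. The minimum exists because $\psi_j(.,K)$ is Lipschitz. The right-hand side defines a $\frac12$-contraction of the set of $[0,1]$-valued functions, for the uniform norm. So \eqref{eq:W} has a solution with values in $[0,1]$, and this solution is nondecreasing for inclusion.

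Fix $K$, let $x=x(K)$ be a minimizer in \eqref{eq:W}, and write $\Delta(A):=W(K)-W(A)\ge0$ for $A\subset K$. The numbers
\[e_j:=2^j(\psi_j(x,K)-W(K))=\sup_{A\subset K}\{d(x,A)-2^j\Delta(A)\},\qquad0\le j\le m,\]
are nonincreasing in $j$ and at most $1$. It suffices to prove that $e_m\le\rho$, since we can then take $V:=2^mW$. Suppose that $e_m>\rho$.

For $j\ge1$, call a convex set $A\subset K$ \emph{$j$-tight} if $d(x,A)-2^j\Delta(A)\ge e_j/2$. Since $d(x,A)-2^{j-1}\Delta(A)\le e_{j-1}$, a $j$-tight set satisfies
\begin{equation}
\label{eq:tight}
d(x,A)\ge e_j/2\quad\mbox{and}\quad\Delta(A)\le2^{1-j}e_{j-1}.
\end{equation}

\noindent\emph{Choice of scales.} Let $i$ maximize $2^{sj}e_j$ over $0\le j\le m$. Then $2^{si}\ge2^{sm}\rho$, so that $i\ge m-b/s\ge2(s+1)^p$. Put
\[i_l:=i+2-2(s+1)^{p+1-l},\qquad1\le l\le p+1.\]
We have $2\le i_1<\dots<i_{p+1}=i$ and $i_{l+1}-i_l=s(i-i_{l+1}+2)$. Since $e_j\le2^{s(i-j)}e_i$ for all $j$, it follows from \eqref{eq:tight} that every $i_{l+1}$-tight set $A$ satisfies
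\begin{equation}
\label{eq:deficit}
2^{i_l}\Delta(A)\le2^{1-s(i-i_{l+1}+2)}\,2^{s(i-i_{l+1}+1)}e_i=2^{1-s}e_i.
\end{equation}
Set $\tau:=5m2^{-s}e_i$ and $r_l:=\frac12e_i(4p+4)^{l-p-1}$ for $0\le l\le p+1$. By \eqref{eq:s}, $(p+1)\tau\le r_0$.

\medskip\noindent\emph{A sequence of thin sets.} We construct convex sets $A_{p+1}\supset\dots\supset A_1$, with $A_l$ being $i_l$-tight, such that
\[g_l:=d(.,A_l)-d(x,A_l)\quad\mbox{and}\quad K_l:=\{z:d(z,y)\le d(x,y)\mbox{ for all }y\in A_{l+1}\}\]
satisfy
\begin{equation}
\label{eq:thin}
-(p+1)\tau\le g_l\le0\quad\mbox{on }K_l.
\end{equation}
Here $K_l$ is defined for $0\le l\le p$, and we put $K_{p+1}:=\{x\}$. For $A_{p+1}$ we take any $i$-tight set.

Suppose that $A_{l+1}$ is given, and let $z$ be a center of the convex set $K_l$. By definition of $K_l$, $\psi_j(z,A_{l+1})\le\psi_j(x,K)$ for every $j$. On the other hand, \eqref{eq:W} gives
\[\sum_{j=1}^m\psi_j(z,A_{l+1})\ge2mW(A_{l+1})=\sum_{j=1}^m\psi_j(x,K)-2m\Delta(A_{l+1}).\]
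Therefore $\psi_{i_l}(z,A_{l+1})\ge\psi_{i_l}(x,K)-2m\Delta(A_{l+1})$. Multiplying by $2^{i_l}$ and using \eqref{eq:deficit}, we find a convex set $A_l\subset A_{l+1}$ with
\[e_{i_l}-\tau\le d(z,A_l)-2^{i_l}\Delta(A_l)\le d(x,A_l)-2^{i_l}\Delta(A_l)\le e_{i_l}.\]
As $\tau\le e_i/2\le e_{i_l}/2$, the set $A_l$ is $i_l$-tight. The display also shows that $g_l(z)\ge-\tau$. Since $g_l\le0$ on $K_l$, Lemma \ref{lem:center} yields \eqref{eq:thin}.

\medskip\noindent\emph{Conclusion.} We have $K_0\supset\dots\supset K_{p+1}$, and $K_{l-1}$ contains both $x$ and $\pi_{A_l}x$. By \eqref{eq:tight}, the geodesic between these two points contains a point $v_l$ with $d(x,v_l)=r_l$, and $g_l(v_l)=-r_l$. Take $z_l:=x$ in Lemma \ref{lem:flag}. Since $g_l$ is $1$-Lipschitz, \eqref{eq:thin} gives, for every $l$,
\[d(K_l,H_l)\ge\frac{r_l}{p+1}-(p+1)\tau\ge3r_{l-1}.\]
This contradicts the lemma.
\end{proof}

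\subsection{Proof of Theorem \ref{thm:small}}
Let $k:=\lceil(\ln n)^{1/(p+2)}\rceil$, so that $S^k\ge n$, and let $\e':=\e/(2k)$. We use Proposition \ref{pro:potential} with $\rho:=1/(4S)$, for which $\ln Q\le c_p(\ln n)^{p/(p+2)}$. Define
\[a_0:=0,\qquad a_j:=Q(11+8a_{j-1})+\frac{c\,SQ\ln n}{\e'},\]
where $c$ is a large absolute constant. We claim that, on every space satisfying \ref{A1} and \ref{A2}, for any value of $D$, there is a forecaster of level $j$ such that
\begin{equation}
\label{eq:level}
\sum_{t\le T}\ell_t(x_t)\le(1+\e')^j\Big(\sum_{t\le T}\ell_t(y)+DTS^{-j}+Da_j\Big)
\end{equation}
for all $y\in M$ and $T\le n$. The case $j=k$ proves the theorem, because $(1+\e')^k\le1+\e$ and $a_k\le(c_pQ)^kS(\ln n)/\e'\le S^{c_p}/\e$. For $j=0$, any forecaster works. We now pass from $j-1$ to $j$.

\medskip\noindent\emph{A player who knows $y$.} Put $\delta:=\rho D$. This player works in periods and holds a convex set $K\ni y$, initially $M$. During a period, it runs a new forecaster of level $j-1$ on the closed ball $B$ of center $x(K)$ and radius $2\delta$. This ball has diameter at most $4\delta=D/S$. After round $t$, let $I$ be the set of rounds played in the current period. For $f\in\{\ell_I,\ell_t\}$, let $q(f):=\lceil(f(y)-\min_Mf)/\delta\rceil$, and set
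\[K':=\{z\in K:f(z)\le\min_Mf+q(f)\delta\ \mbox{ for }f=\ell_I\mbox{ and }f=\ell_t\}.\]
This set contains $y$, and both functions satisfy $f\le f(y)+\delta$ on it. If $K'\cap B=\emptyset$, we call round $t$ final: the period ends and $K$ is replaced by $K'$. Otherwise $K$ is unchanged.

In a final round, $2\delta<d(x(K),K')\le\delta+V(K)-V(K')$. So there are at most $QD/\delta$ final rounds, and at most $2QD/\delta$ periods. Comparing $x_t$ with $\pi_{K'}x(K)$, we also get
\[\ell_t(x_t)\le\ell_t(y)+4\delta+V(K)-V(K').\]
Now let $I$ be the set of non-final rounds of a period. There is a point $z\in B$ with $\ell_I(z)\le\ell_I(y)+\delta$. By induction, the loss of the player on $I$ is at most
\[(1+\e')^{j-1}\big(\ell_I(y)+\delta+D|I|S^{-j}+4\delta a_{j-1}\big).\]
Summing over the periods, its loss up to time $T$ is at most
\[(1+\e')^{j-1}\Big(\sum_{t\le T}\ell_t(y)+DTS^{-j}+QD(11+8a_{j-1})\Big).\]

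\noindent\emph{Removing the knowledge of $y$.} The predictions above depend on $y$ only through the list of the triples $(t,q(\ell_I),q(\ell_t))$ of the final rounds. This list has at most $4SQ$ triples, made of integers between $0$ and $4Sn+1$. Hence there are at most $\exp(c\,SQ\ln n)$ possible lists. Each list defines a forecaster, which ends its periods and updates $K$ as the list prescribes, and keeps $K$ if the prescribed set is empty. Aggregating these forecasters by Lemma \ref{lem:agg}(2) gives \eqref{eq:level}.\qed

\subsection{Proof of Theorem \ref{thm:cover}}
By scaling, we take $D=L=1$. Put
\[\Lambda:=4(p+1)S,\qquad h_l:=\frac{\Lambda^{l-p-1}}{p+1}\quad(1\le l\le p+1),\qquad\eta:=\frac{h_1}2.\]
Note that $1/\eta\le S^{c_p}$. The proof rests on a dichotomy for the set of points doing as well as the comparator in each round. Either its center improves on the comparator by a small factor, which compensates for the factor $1+\e$ in Theorem \ref{thm:small}, or the set is thin. The next lemma bounds the number of times the second case occurs.

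\begin{lem}
\label{lem:chain}
Let $B_0\supset\dots\supset B_J$ be convex sets. Suppose that, for $1\le j\le J$, there is a convex and $n$-Lipschitz function $f_j$ such that $\min_{B_{j-1}}f_j\le-1$, and $-\eta\le f_j\le0$ on $B_j$. Then $J\le S^{c_p}$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:chain}]
For $1\le j<j'\le J$ and $h\in[2\eta,1]$, set
\[a(j,j',h):=d\big(B_{j'-1},\,B_{j-1}\cap\{f_j\le-h\}\big)\in[\eta/n,1].\]
By convexity of $f_j$ along a geodesic realizing this distance, $a(j,j',h)/h$ is nondecreasing in $h$. Color the pair $(j,j')$ by the vector $(\lfloor\log_Sa(j,j',h_l)\rfloor)_{2\le l\le p+1}$. The number of colors is at most an integer $\chi$ with $2\le\chi\le c_p(\ln n)^{p/(p+2)}$, so that $\chi^{(p+2)\chi}\le S^{c_p}$. Suppose that $J\ge\chi^{(p+2)\chi}$. By the standard bound in Ramsey's theorem, there are indices $j_1<\dots<j_{p+2}$ all of whose pairs have the same color.

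We apply Lemma \ref{lem:flag} with $K_l:=B_{j_{l+1}-1}$ and $g_l:=f_{j_l}$. We choose $z_l$ and $v_l$ realizing the distance $a(j_l,j_{p+2},(p+1)h_l)$. Then $d(K_l,H_l)\ge a(j_l,j_{l+1},h_l)>0$. But for $i<l$,
\[d(z_i,v_i)\le\frac{(p+1)h_i}{h_l}\,a(j_i,j_{p+2},h_l)\le\frac{p+1}\Lambda\,S\,a(j_l,j_{l+1},h_l)\le\frac14d(K_l,H_l).\]
This contradicts Lemma \ref{lem:flag}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Again we first describe a player who knows the comparator $y$. It works in periods and holds a convex set $K\ni y$, initially $M$. During a period, it runs a new copy of the forecaster of Theorem \ref{thm:small} on $K$, with $\e:=\eta/(p+1)$ and with the losses $\tilde\ell_t:=\ell_t-\min_K\ell_t$. Let $u_t\le1$ be the least positive multiple of $1/n$ which is at least $\tilde\ell_t(y)$, and let
\[f_t:=\tilde\ell_t/u_t-1.\]
This function is convex and $n$-Lipschitz, with $\min_Kf_t=-1$ and $f_t(y)\le0$. For a set $I$ of rounds of the period, let $K(I):=\{z\in K:f_r(z)\le0\mbox{ for all }r\in I\}$, which contains $y$.

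After round $t$, let $I$ be the set of rounds played in the current period. We call round $t$ final if, for some $s\in I$, the set $K(I)$ does not meet $\{f_s\le-\eta\}$. In this case, Lemma \ref{lem:helly} provides $I'\subset I$, with $s\in I'$ and $|I'|\le p+1$, such that $K(I')$ does not meet $\{f_s\le-\eta\}$ either. The period ends and $K$ is replaced by $K(I')$. Since $-\eta\le f_s\le0$ on $K(I')$, Lemma \ref{lem:chain} shows that the number $J$ of final rounds is at most $S^{c_p}$.

Let $I$ be the set of non-final rounds of a period, and let $z$ be a center of $K(I)$. For each $s\in I$ we have $\min_{K(I)}f_s\le-\eta$. Hence $f_s(z)\le-\e$, that is, $\tilde\ell_s(z)\le(1-\e)u_s$. By Theorem \ref{thm:small},
\[\sum_{s\in I}\tilde\ell_s(x_s)\le(1+\e)(1-\e)\sum_{s\in I}u_s+\frac{S^{c_p}}\e\le\sum_{s\in I}\tilde\ell_s(y)+\frac{|I|}n+\frac{S^{c_p}}\e.\]
A final round adds at most $1$ to the regret. The regret against $y$ is thus at most $1+J+(J+1)S^{c_p}/\e\le S^{c'_p}$.

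The predictions depend on $y$ only through the final rounds and, for each of them, the pairs $(r,u_r)$ with $r\in I'$. There are at most $(1+n)^{(2p+3)S^{c_p}}$ such lists, and $\ln n\le S^{c_p}$. As before, each list defines a forecaster. These forecasters form the set $\mathcal E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We build a long sequence of gaps between convex sets, positioned so that the space can be made to branch at every gap. All the spaces glued below are compact Hadamard spaces.

For convex sets $B,B'$, write $B\perp B'$ if $\pi_B(B')\subset B'$. This relation is symmetric. Indeed, suppose it holds and let $x\in B$ and $y:=\pi_{B'}x$. Then $\pi_By$ lies in $B'$ and is at least as close to $x$ as $y$ is. So $y=\pi_By\in B$.

\begin{lem}
\label{lem:perp}
\begin{enumerate}[label=\rm{(\arabic*)}]
\item Glue $X_1$ and $X_2$ along a convex set $A$. Let $B_i\subset X_i$ be convex sets with $B_i\perp A$ and $B_1\cap A=B_2\cap A$. Then $B_1\cup B_2$ is convex, and its projection coincides with $\pi_{B_i}$ on $X_i$.
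\item Let $B_1$ be closed, and suppose that $B_2$, $B_1\cup B_2$ and $B$ are convex, with $B_1\cap B_2\subset B\subset B_2$. Then $B_1\cup B$ is convex. If moreover $H\perp B_1\cup B_2$ and $H\cap B_2\perp B$, then $H\perp B_1\cup B$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:perp}]
(1) For $a\in A$, both $\pi_{B_1}a$ and $\pi_{B_2}a$ equal the projection $a'$ of $a$ on $B_1\cap A$. For $x_i\in B_i$, replacing $a$ by $a'$ does not increase $d(x_1,a)+d(a,x_2)$. So the geodesic from $x_1$ to $x_2$ meets $B_1\cap B_2$, which proves convexity. For $x\in X_1$ and $y\in B_2$, we have $d(x,a)+d(a,y)\ge d(x,a)+d(a,a')\ge d(x,B_1)$. This proves the second assertion.

(2) Take a geodesic with endpoints in $B_1\cup B$. It lies in $B_1\cup B_2$. Each maximal portion of it outside $B_1$ has its endpoints in $B$, hence lies in $B$. Next, let $x\in B_1\cup B$ and $y:=\pi_Hx\in B_1\cup B_2$. If $y\in B_2$, the geodesic from $x$ to $y$ contains a point $x'\in B$, and $y=\pi_Hx'=\pi_{H\cap B_2}x'\in B$.
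\end{proof}

\paragraph{Ladders.} A \emph{type} is a pair $(\xi,\zeta)\in(0,1]^I\times(0,1]^J$, where $I$ and $J$ are finite and possibly empty. Its entries are called slopes. Its model is the space $E:=\R\times\R_+^I\times\R_+^J$, with Euclidean coordinates $(s,u,v)$, together with the sets
\begin{gather*}
F:=\{v=0,\ s\le1-\xi\cdot u\},\qquad C:=\{u=0,\ s\ge\zeta\cdot v\},\\
A:=\{\zeta\cdot v\le s\le1-\xi\cdot u\}.
\end{gather*}
A \emph{$u$-face} is a set of the form $\{u_i=0\mbox{ for all }i\in I'\}$, where $I'\subset I$ may be empty. We define $v$-faces in the same way.

\begin{defi}
A ladder in a compact Hadamard space $X$ consists of points $o,o'$ at distance $3$, convex sets $F_k\ni o$ and $C_k\ni o'$, and pairwise disjoint sets $A_k\subset X\setminus\{o,o'\}$ called cells, for $1\le k\le N$, with the following properties.
\begin{enumerate}[label=\rm{(L\arabic*)}]
\item\label{L1} $C_k\perp F_l$ whenever $k\le l$.
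\item\label{L2} Each cell $A_k$ has a type, a length $\delta_k>0$ and a chart. The chart is a bijection from an open neighborhood of $A$ in the model onto an open neighborhood of $A_k$ in $X$, multiplying distances by $\delta_k$. In this chart, $A_k,F_k,C_k$ read as $A,F,C$, each $F_l$ with $l>k$ reads as a $v$-face, and each $C_l$ with $l<k$ reads as a $u$-face.
\end{enumerate}
The length of the ladder is $\sum_k\delta_k$.
\end{defi}

The definition is symmetric: one may reverse the order of the cells, change $s$ into $1-s$, and exchange $(F,u,\xi,o)$ with $(C,v,\zeta,o')$. Using the charts, we define
\[F_k^-:=F_k\setminus(A_k\cap\{s>0\}),\qquad C_k^-:=C_k\setminus(A_k\cap\{s<1\}).\]
Since $F\cap A=F\cap\{s\ge0\}$, the set $F_k^-$ is closed, and it meets $A_k$ in $A_k\cap\{s=0\}$. It is convex by Lemma \ref{lem:perp}(2), applied with $B_1=F_k^-$, $B_2=F_k\cap A_k$ and $B=A_k\cap\{s=0\}$. Symmetric statements hold for $C_k^-$.

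\begin{lem}
\label{lem:game}
Given a ladder in $X$, there is a compact Hadamard space $Y_0$ with $\dim Y_0\le\dim X$, all of whose points are within distance $6$ of a point $o$, with the following property. There are random convex sets $Z_1,\dots,Z_N\subset Y_0$ with a common point such that, given $Z_1,\dots,Z_{t-1}$, the set $Z_t$ is drawn uniformly from two sets at distance at least $2\delta_t$ from each other.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:game}]
In the chart of $A_k$, the points $(0,0,0)$ and $(1,0,0)$ locally minimize $d$ on $F_k^-\times C_k^-$. Hence $d(F_k^-,C_k^-)=\delta_k$. Let $k<l$. In the chart of $A_l$, the projection on $C_k\cap F_l\cap A_l$ acts on $A_l\cap\{s=0\}$ by setting some $u$-coordinates to zero, and so preserves this set. Lemma \ref{lem:perp}(2) gives $C_k\perp F_l^-$. Near $A_k$, the set $F_l^-$ is a $v$-face, so the symmetric argument gives $C_k^-\perp F_l^-$.

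Let $Y_N$ be the closed ball of center $o'$ and radius $3$ in $X$, and set
\[H_t:=Y_N\cap C_t^-\ni o',\qquad G_t:=Y_N\cap\bigcap_{l\ge t}F_l^-\ni o.\]
The projection on $C_k^-$ preserves $Y_N$ and each $F_l^-$ with $l>k$. Hence $H_k\perp G_t$ for $k<t$. In addition, $G_1\subset\dots\subset G_N$ and $d(G_t,H_t)\ge\delta_t$.

For $t=N,\dots,1$, let $Y_{t-1}$ be obtained by gluing two copies of $Y_t$ along $G_t$. This makes sense because $G_t$ is shared by all the copies of $Y_N$ in $Y_t$. The space $Y_0$ is a finite union of copies of $Y_N$ containing $o$, which gives the bounds on its dimension and radius. For $t\ge k$, the union of the copies of $H_k$ in $Y_t$ is convex, and its projection coincides with $\pi_{H_k}$ on each copy of $Y_N$. This follows from Lemma \ref{lem:perp}(1), by downward induction on $t$.

Starting from $Y_0$, select at step $t$ one of the two copies of $Y_t$ in the current copy of $Y_{t-1}$, by a fair coin. Let $Z_t$ be the union of the copies of $H_t$ that it contains. Any geodesic between the two candidates for $Z_t$ crosses $G_t$, so they are at distance at least $2\delta_t$. All the $Z_t$ contain the point $o'$ of the copy of $Y_N$ selected last.
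\end{proof}

It remains to build long ladders in bounded dimension, with few cells.

\paragraph{Refining a cell.} A \emph{pattern} for a given type is a compact Hadamard space $G$ containing the model cell $A$ as a convex set, together with the following data.
\begin{enumerate}[label=\rm{(P\arabic*)}]
\item\label{P1} For each face $Z$, a convex set $\hat Z\subset G$, called an extended face, with $\hat Z\cap A=Z\cap A$ and $\hat Z\perp A$. We require $\hat Z\perp\hat Z'$ for every $u$-face $Z$ and every $v$-face $Z'$.
\item\label{P2} A finite sequence of pairs of convex sets $F'_k,C'_k$ such that
\[A\cap\{s=0\}\subset F'_k\subset\widehat{\{v=0\}},\qquad A\cap\{s=1\}\subset C'_k\subset\widehat{\{u=0\}}.\]
We require $F'_k\perp\hat Z$ for every $u$-face $Z$, and $C'_k\perp\hat Z$ for every $v$-face $Z$.
\item\label{P3} Pairwise disjoint cells $A'_k\subset G\setminus A$, of lengths $\delta'_k$, such that the sets $F'_k,C'_k,A'_k$ satisfy \ref{L1} and \ref{L2}. In their charts, extended $u$-faces read as $u$-faces and extended $v$-faces read as $v$-faces.
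\end{enumerate}
The length of the pattern is $\sum_k\delta'_k$.

\begin{lem}
\label{lem:subst}
Let $A_i$ be a cell of a ladder in $X$, and let $G$ be a pattern for its type. Scale $G$ by $\delta_i$ and glue it to $X$ along $A_i$. The resulting space carries a ladder whose cells are the old ones, with $A_i$ replaced by the cells $A'_k$, of lengths $\delta_i\delta'_k$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:subst}]
Let $B$ be one of the sets $F_l$ with $l\ge i$, or $C_k$ with $k\le i$. There is a face $Z$ such that $B\subset Z$ in the chart of $A_i$ and $B\cap A_i=Z\cap A$. It is $\{v=0\}$ for $F_i$, it is $\{u=0\}$ for $C_i$, and it is given by \ref{L2} otherwise. For $x\in A_i$, set to zero the coordinates that define $Z$. This gives a point of $B\cap A_i$ which minimizes $d(x,.)$ locally, hence globally, on $B$. Thus $B\perp A_i$. By Lemma \ref{lem:perp}(1), $\hat B:=B\cup\hat Z$ is convex, and its projection is $\pi_B$ on $X$ and $\pi_{\hat Z}$ on $G$. For the remaining sets $F_l$ and $C_k$, put $\hat B:=B$. If $k\le l$, at least one of $C_k,F_l$ has been extended. Projecting on that one, and using \ref{P1} if both were extended, we get $\hat C_k\perp\hat F_l$.

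Now replace the pair $(\hat F_i,\hat C_i)$ by the sequence of pairs $(F_i^-\cup F'_k,\ C_i^-\cup C'_k)$. We apply Lemma \ref{lem:perp}(2) with $B_1=F_i^-$, $B_2=\widehat{\{v=0\}}$ and $B=F'_l$, so that $B_1\cup B_2=\hat F_i$. It shows that $F_i^-\cup F'_l$ is convex. Since $F'_l\subset B_2\subset G$, it also shows that
\begin{equation}
\label{eq:transfer}
H\perp\hat F_i\ \mbox{ and }\ H\cap G\perp F'_l\quad\Longrightarrow\quad H\perp F_i^-\cup F'_l.
\end{equation}
By \ref{P2}, this applies to $H=\hat C_k$ for all $k\le i$. By symmetry, $C_i^-\cup C'_k$ is convex and satisfies $C_i^-\cup C'_k\perp\hat F_l$ for all $l\ge i$, in particular for $l=i$. By \ref{P3}, we may then apply \eqref{eq:transfer} to $H=C_i^-\cup C'_k$ for $k\le l$. This proves \ref{L1}.

Near the old cells other than $A_i$, nothing has changed. The set $G\setminus A$ is open in the glued space, and on it the relevant sets coincide with $F'_k$, $C'_k$ or extended faces. Hence \ref{L2} follows from \ref{P3}.
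\end{proof}

We need two patterns. The first gains length and adds a coordinate. The second merges several coordinates into one and loses little length.

\begin{lem}
\label{lem:patterns}
Let $(\xi,\zeta)$ be a type.
\begin{enumerate}[label=\rm{(\arabic*)}]
\item \emph{(Splitting.)} There is a pattern of dimension $2+|I|+|J|$ and length at least $0.9\sqrt2$, with at most $10^6$ cells. The type of each cell is obtained by dividing all slopes by $100\sqrt2$ and adding to $I$ or to $J$ one coordinate of slope $1/100$.
\item \emph{(Merging.)} Let $I_0\subset I$ be nonempty and let $\sigma:=\min_{i\in I_0}\xi_i$. There is a pattern of dimension $1+|I|+|J|$ and length at least $0.9$, with at most $10^9\sigma^{-2}$ cells. The type of each cell is obtained by replacing the coordinates in $I_0$ by a single one, of slope $\sigma/1000$, and dividing the other slopes by $100$. By symmetry, the same holds for subsets of $J$.
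\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:patterns}]
Put $\alpha:=1/100$ and let $R$ exceed the inverses of all slopes. For $\lambda\le\alpha$, a $\lambda$-grid is a family of at most $1/\lambda$ disjoint closed intervals of length $\lambda$, contained in $[0.02,0.98]$, of total length at least $0.9$, and listed from left to right. In both patterns the coordinates $u,v$ will be defined on all of $G$, and the extended faces will be given by the same equations as the faces. Projecting on an extended face just sets the corresponding coordinates to zero. So \ref{P1} and the relations $\perp$ in \ref{P2} can be read off the formulas below, and we check the remaining conditions.

\medskip\noindent(1) Let $G$ be the product of a square of diagonal $1$ with $[0,R]^I\times[0,R]^J$. We give the square coordinates $(y_1,y_2)\in[0,1]^2$, so that its Euclidean coordinates are $y_i/\sqrt2$. We embed $A$ by $y_1=y_2=s$. Take a $10^{-5}$-grid. For each of its intervals $[a,b]$, define the triple of the first kind
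\begin{gather*}
F':=\{v=0,\ y_2=0,\ y_1\le b-\alpha\xi\cdot u\},\qquad C':=\{u=0,\ y_1\ge a+\alpha(y_2+\zeta\cdot v)\},\\
A':=\{a+\alpha(y_2+\zeta\cdot v)\le y_1\le b-\alpha\xi\cdot u\}.
\end{gather*}
After all these, list for each interval the triple of the second kind
\begin{gather*}
F':=\{v=0,\ y_2\le b-\alpha(1-y_1+\xi\cdot u)\},\qquad C':=\{u=0,\ y_1=1,\ y_2\ge a+\alpha\zeta\cdot v\},\\
A':=\{a+\alpha\zeta\cdot v\le y_2\le b-\alpha(1-y_1+\xi\cdot u)\}.
\end{gather*}
The inclusions in \ref{P2} hold because $2\alpha\le a<b\le1-2\alpha$. The two kinds have the same form under $(y_1,y_2)\mapsto(1-y_2,1-y_1)$ and the exchange of $u$ and $v$, so we describe the charts for the first kind only.

The inequalities defining such a cell force $y_2$, $\xi\cdot u$ and $\zeta\cdot v$ to be at most $10^{-3}$. Hence the cell misses $A$ and the other cells, and the only constraints of $G$ active near it are $y_2,u,v\ge0$. It therefore has a chart, with length $(b-a)/\sqrt2$, in which $y_2$ is the new $v$-coordinate. On this cell, the inequality defining any later $F'$ or any earlier $C'$ is strict. For an $F'$ of the second kind, this is because $10^{-3}+\alpha(1+10^{-3})<0.02$. These sets therefore read as faces of the required kind.

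For \ref{L1}, take $k\le l$ and $x\in F'_l$. If both triples are of the first kind, the projection of $x=(y_1,0,u,0)$ on $C'_k$ is $(\max(y_1,a_k),0,0,0)\in F'_l$. The case of two triples of the second kind is symmetric. In the remaining case, $C'_k$ is stable in $G$ under increasing $y_1$ and decreasing $y_2$ or $v$. So the projection of $x$ has $u=0$ and $v=0$, and compared with $x$ it has no smaller $y_1$ and no larger $y_2$. It thus belongs to $F'_l$.

\medskip\noindent(2) Let $\tau:=\sigma/1000$ and $\theta:=\arctan\tau$. Let $T$ be the box $[0,R]^{I_0}$ with a segment of length $1$ attached at the origin. Let $w$ denote the distance to the box, and set $u_i:=0$ on the segment for $i\in I_0$. The function $h:=\sum_{i\in I_0}u_i-w$ is convex on $T$, since from the origin it has slope $-1$ into the segment and slope at least $1$ into the box. Write $\bar u,\bar\xi$ for the components of $u,\xi$ outside $I_0$. Let
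\[G:=\{w\le\tau(1-s)\}\subset[0,1]\times T\times[0,R]^{I\setminus I_0}\times[0,R]^J.\]
This is a convex set, and it contains $A$ in its part $\{w=0\}$. The part $G_0$ of $G$ lying over the segment is the product of a Euclidean triangle with a box. On the triangle we use the orthonormal coordinates
\[s_*:=1-(1-s)\cos\theta-w\sin\theta,\qquad u_*:=(1-s)\sin\theta-w\cos\theta\ge0,\]
so that the hypotenuse is $\{u_*=0\}$. On $G_0$, the function $s_*+\tau u_*$ coincides with
\[\varphi:=1-(1-s)\frac{\cos2\theta}{\cos\theta}+2h\sin\theta,\]
which is convex on $G$. For each interval $[a,b]$ of an $\alpha\tau^2$-grid, define
\begin{gather*}
F':=\{v=0,\ \varphi\le b-\alpha\bar\xi\cdot\bar u\},\qquad C':=G_0\cap\{u_*=0,\ \bar u=0,\ s_*\ge a+\alpha\zeta\cdot v\},\\
A':=G_0\cap\{a+\alpha\zeta\cdot v\le s_*\le b-\tau u_*-\alpha\bar\xi\cdot\bar u\}.
\end{gather*}
On $A\cap\{s=0\}$ we have $h\le1/\sigma$, so that $\varphi\le2\tau^2+2\tau/\sigma\le\alpha$. On $A\cap\{s=1\}$ we have $s_*=1$ and $u_*=0$. The inclusions in \ref{P2} follow.

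The inequalities defining $A'$ force $u_*\le\alpha\tau$, and force $\bar\xi\cdot\bar u$ and $\zeta\cdot v$ to be at most $\tau^2$. Consequently,
\[w=(1-s_*)\sin\theta-u_*\cos\theta>0,\qquad1-s=(1-s_*)\cos\theta+u_*\sin\theta\in(0,1).\]
So $A'$ misses $A$, and near $A'$ the space $G$ is Euclidean, with active constraints $u_*,\bar u,v\ge0$ only. This gives a chart, with length $b-a$, in which $u_*$ replaces the coordinates in $I_0$. The intervals being disjoint, the cells are disjoint, later sets $F'$ read as $\{v=0\}$, and earlier sets $C'$ read as $\{u_*=0,\ \bar u=0\}$. The coordinates in $I_0$ vanish near $A'$, so extended faces read as faces of the same kind.

For \ref{L1}, take $k\le l$ and $x\in C'_k$. Let $x'\in C'_k$ be the point with $v=0$ and $s_*=\min(s_*(x),b_l)$. It belongs to $F'_l$. If $s_*(x)\le b_l$, then $x'$ is the projection of $x$ on $\{v=0\}\supset F'_l$. Otherwise, $F'_l$ is contained near $x'$ in $G_0\cap\{v=0,\ s_*\le b_l\}$, so $x'$ locally minimizes $d(x,.)$ on $F'_l$. In both cases $\pi_{F'_l}x=x'\in C'_k$.
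\end{proof}

The cost of a merge depends on the smallest slope involved, and slopes decay as the construction proceeds. We therefore merge recent coordinates often and old ones rarely.

\begin{lem}
\label{lem:long}
There is an absolute constant $c$ such that, for all integers $q\ge1$ and $m\ge2$, some compact Hadamard space of dimension at most $2q+2$ carries a ladder of length at least $1.03^{\,m^q-1}$ with at most $\exp(c\,q\,m^{q+1})$ cells.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:long}]
Start from $X=[-1,2]$, $o=-1$, $o'=2$, $F_1=[-1,1]$, $C_1=[0,2]$ and $A_1=[0,1]$, with $I=J=\emptyset$. For an integer $t\ge1$, let $t^-$ be obtained by replacing the last nonzero digit of $t$ in base $m$ by $0$. Each coordinate of each cell will carry a date. For $t=1,\dots,m^q-1$, we perform the following step by means of Lemmas \ref{lem:subst} and \ref{lem:patterns}.
\begin{itemize}
\item Split every cell, and give the new coordinates the date $t$.
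\item In every resulting cell, merge the $u$-coordinates with dates larger than $t^-$, if there are any. Then do the same for the $v$-coordinates. Give the merged coordinates the date $t$.
\end{itemize}
Each step multiplies the length by at least $0.9^3\sqrt2>1.03$.

After step $t$, the $u$-coordinates of a cell have distinct dates, all among the nonzero terms of the sequence $t,t^-,(t^-)^-,\dots$. This follows by induction, because the terms of the sequence of $t-1$ which are at most $t^-$ belong to the sequence of $t^-$. The same holds for the $v$-coordinates. As $t$ has at most $q$ digits, $|I|\le q$ and $|J|\le q$ between steps. So all the patterns used have dimension at most $2q+2$.

After step $t$, a coordinate with date $r$ has slope at least $10^{-9(t-r^-)}$. This also follows by induction: a step divides slopes by at most $10^9$, a merge otherwise keeps the smallest slope, and $t^-<r\le t$ implies $r^-\ge t^-$. For the same reasons, the merges of step $t$ have $\sigma\ge10^{-9(t-t^-)}$. Hence step $t$ multiplies the number of cells by at most $e^{c(t-t^-)}$. Finally, for each $0\le j<q$, at most $m^{q-j}$ values of $t$ have their last nonzero digit in position $j$, and they satisfy $t-t^-\le m^{j+1}$. Thus $\sum_t(t-t^-)\le q\,m^{q+1}$.
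\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q:=\lfloor p/2\rfloor-1$. For each $m\ge2$, apply Lemma \ref{lem:game} to the ladder of Lemma \ref{lem:long}, and scale the resulting space by $1/(6m)$. Let $M$ be obtained by gluing all these spaces at their points $o$. The $m$-th one lies within distance $1/m$ of $o$. So $M$ is a compact Hadamard space of diameter at most $1$, and $\dim M\le2q+2\le p$.

For $n$ large, take $m:=\lfloor(\ln n/(cq))^{1/(q+1)}\rfloor$, so that the $m$-th ladder has $N\le n$ cells. With the corresponding random sets $Z_t\subset M$, define
\[\ell_t:=-\ln\big(1-\tfrac12d(.,Z_t)\big)\quad\mbox{for }t\le N,\qquad\ell_t:=0\quad\mbox{for }t>N.\]
These losses are $1$-expconcave, $1$-Lipschitz and nonnegative, and they vanish at a common point. For $t\le N$ we have $\ell_t\ge\frac12d(.,Z_t)$. Whatever the choice of $x_t$, its distances to the two candidates for $Z_t$ add up to at least $2\delta_t/(6m)$. Therefore, for $n$ large enough,
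\[\mathbb E[R_n]\ge\frac1{12m}\sum_{t=1}^N\delta_t\ge\frac{1.03^{\,m^q-1}}{12m}\ge\exp\big(c'_p(\ln n)^{\frac q{q+1}}\big).\]
Since $q/(q+1)=1-1/\lfloor p/2\rfloor$, the proof is complete.
\end{proof}

\appendix
\section{Omitted proofs}
\subsection{Proof of Lemma \ref{lem:cube}}
If the claim fails then, by compactness, the images of any two opposite facets are at distance at least some $\e>0$. Cover $M$ by finitely many open sets of diameter less than $\e$, with multiplicity at most $p+1$. Their preimages cover the cube with multiplicity at most $p+1$, and none of them meets two opposite facets. But by Lebesgue's covering theorem, an open cover of $[0,1]^{p+1}$ with the latter property has multiplicity at least $p+2$ \citep[see][]{Eng78}.\qed

\subsection{Proof of Lemma \ref{lem:center}}
To each admissible $g$, associate the convex set $\{z\in K:(p+1)g(z)\le\min_Kg\}$. Given $p+1$ such functions, take a minimizer of each on $K$. By Jensen's inequality, the barycenter of these minimizers lies in all the $p+1$ associated sets. By Lemma \ref{lem:helly} and compactness, all the sets have a common point.\qed

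\subsection{Proof of Lemma \ref{lem:agg}}
Let $w_t$ be the normalized weights. Telescoping the normalizing constants gives
\[-\sum_{t\le T}\ln\sum_{e'\in\mathcal E}w_t^{e'}\exp(-\lambda\ell_t(x_t^{e'}))\le\lambda\sum_{t\le T}\ell_t(x^e_t)+\ln|\mathcal E|.\]
In case (1), the $t$-th term on the left is at least $\beta\ell_t(x_t)$ by Jensen's inequality. In case (2), subtracting its nonnegative minimum from each loss leaves the weights unchanged and only strengthens the claim. So we may suppose that $0\le\ell_t\le D$. For $a\in[0,1]$ we have $\exp(-\e a)\le1-\e a/(1+\e)$. Together with Jensen's inequality, this bounds the $t$-th term from below by $\lambda\ell_t(x_t)/(1+\e)$.\qed

\begin{thebibliography}{99}
\small
\bibitem[Ben-David et~al.(2009)]{Ben09}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem[Billera et~al.(2001)]{bhv}
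L.~Billera, S.~Holmes and K.~Vogtmann. Geometry of the space of phylogenetic trees. \emph{Advances in Applied Mathematics}, 27:733--767, 2001.

\bibitem[Blum and Kalai(1999)]{BluKal99}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Bridson and Haefliger(1999)]{BriHaf99}
M.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem[Bubeck et~al.(2020)]{Bub20}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{Symposium on Discrete Algorithms}, 2020. arXiv:1811.00999.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CesLug99}
N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27:1865--1895, 1999.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesLug06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

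\bibitem[Cover(1991)]{Cov91}
T.~Cover. Universal portfolios. \emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem[Criscitiello and Boumal(2023)]{CriBou23}
C.~Criscitiello and N.~Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2023.

\bibitem[Engelking(1978)]{Eng78}
R.~Engelking. \emph{Dimension Theory}. North-Holland, 1978.

\bibitem[Gaillard and Gerchinovitz(2015)]{GaiGer15}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Hamilton and Moitra(2021)]{HamMoi21}
L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Hazan et~al.(2007)]{Haz07}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

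\bibitem[Hu et~al.(2023)]{Hu23}
Z.~Hu, G.~Wang and J.~Abernethy. Minimizing dynamic regret on geodesic metric spaces. In \emph{Conference on Learning Theory}, 2023. arXiv:2302.08652.

\bibitem[Ivanov(2014)]{Iva14}
S.~Ivanov. On Helly's theorem in geodesic spaces. arXiv:1401.6654, 2014.

\bibitem[Ohta(2017)]{Oht17}
S.~Ohta. Self-contracted curves in CAT(0)-spaces and their rectifiability. arXiv:1711.09284, 2017.

\bibitem[Paris(2020)]{Par20}
Q.~Paris. The exponentially weighted average forecaster in geodesic spaces of non-positive curvature. arXiv:2002.00852, 2020.

\bibitem[Paris(2021)]{Par21}
Q.~Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.

\bibitem[Roux et~al.(2025)]{Rou25}
C.~Roux, D.~Mart\'inez-Rubio and S.~Pokutta. Implicit Riemannian optimism with applications to min-max problems. In \emph{International Conference on Machine Learning}, 2025.

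\bibitem[Sahinoglu and Shahrampour(2025)]{SahSha25}
E.~Sahinoglu and S.~Shahrampour. Online optimization on Hadamard manifolds: curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.

\bibitem[Sakaue(2026)]{Sak26}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem[Sturm(2003)]{Stu03}
K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338:357--390, 2003.

\bibitem[Wang and Shi(2026)]{WanShi26}
X.~Wang and G.~Shi. Riemannian online learning. arXiv:2612.14508, 2026.
\end{thebibliography}

\end{document}
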